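# Hawkes Identification with Unknown Poles: Closed-Form Estimators and Near-Parametric Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares identification of a Hawkes process is closed-form when the poles of the kernel are prescribed, but wrong poles leave a bias, and fitting them is a nonconvex problem. We show that the choice of poles can be avoided. Consider a stationary linear Hawkes network, observed for a long time $T$, with fixed bounds on its size, background rates, stability margin and the total variation of its kernel. From the statistics of one prescribed Laguerre basis we compute a state-space model, using $O(\log T)$ Hankel-norm approximations and one Riccati equation. With high probability, its squared $L^2$ error is at most a constant times that of the best uniformly stable and bounded model of any order $n\ge1$, plus $O(n\log^7T/T)$. A kernel of unknown order $n$ is therefore identified with squared error $O(n\log^7T/T)$, wherever its poles lie, by a model of order $O(n\log T)$. For $3\le n\le T^{1/8}$ and poles in a polynomially large region, the error is $O(n\log^2T/T)$, and no estimator improves on $n\log T/T$ in the worst case. Completely monotone kernels, including power laws, are identified with squared error $O(\log^7T/T)$.

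**Keywords:** System Identification, Hawkes Processes, Model Reduction, Finite-Sample Analysis.

## 1 Introduction

The Hawkes process [1] describes event streams, such as neural spikes, trades and social-media posts, in which each event raises the rate of later ones. Its memory is encoded in a kernel, the Hawkes impulse response (HIR). In applications the HIR is usually a sum of exponentials, or a power law approximated by one, so that the intensity is the output of a finite-dimensional linear filter. The poles of this filter are the time scales of the system.

The poles enter the likelihood nonlinearly. There is a root-$T$ theory for likelihood and moment estimators [2,3], but it concerns a model of known order under identifiability conditions, and it gives no way to find the global optimum. The alternative is to prescribe a basis of kernels and estimate only its weights. Rong and Nair [4] justify the resulting closed-form least-squares (LS) estimator. They show that when the basis does not span the true HIR, the estimator converges to a pseudo-true value and is asymptotically normal around it. In their example, enlarging the basis reduces the bias but inflates the variance.

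This raises three questions. (1) Can the statistics of one prescribed basis identify an HIR whose poles are not those of the basis, without a nonconvex search? (2) Can this be done at nearly the parametric rate, when the order is unknown and the poles may nearly coincide or span many time scales? (3) If the HIR has no finite order, can the estimator compete with the best model of every order?

Earlier work gives partial answers. Moment matching recovers a single exponential [5], and exponents can be read from the spectrum of a network [6]. The HIR can be computed from the covariance by spectral factorization or a Wiener–Hopf equation [7,8]. Oracle inequalities are known for histograms [9] and finite dictionaries [10] on a bounded lag window. Those of [10] need a lower bound on the Gram matrix, which deteriorates as exponentials are added to the dictionary. For linear systems, the guarantees for realization methods involve the smallest Hankel singular value or the distance of the poles from the stability boundary [11,12]. The closest results in spirit are [13,14]. They denoise a sequence of order $n$ in white Gaussian noise at a near-parametric rate, without conditions on its poles, by convex programming. They return a denoised sequence, not a low-order model.

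In this paper, we answer the three questions affirmatively, up to logarithmic factors, for stationary linear networks of fixed size whose HIRs have bounded variation. The main result is an oracle inequality over state-space models with arbitrary poles. To our knowledge, it is the first near-parametric guarantee for an explicit Hawkes estimator that holds uniformly over the poles. By *closed-form* we mean a fixed sequence of standard matrix decompositions, with no initialization and no search.

The central step is to damp the Laguerre statistics at every dyadic scale, reduce each damped sequence in Hankel norm, and recombine the results with exponential windows. This converts Hankel-norm approximation, which is explicit, into $L^2$ approximation, which is not, and it preserves the state-space form. Dyadic decompositions also appear in [14] and in the theory of Hankel operators [15]. The way we count singular values above a threshold comes from low-rank matrix estimation [16].

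Sections 2 and 3 collect the preliminaries and the key lemmas. Section 4 defines the estimator. Section 5 proves the oracle inequality and its consequences. Section 6 gives a lower bound and treats a fixed HIR of finite order. Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Kernels and sequences take values in $\mathbb R^{d\times d}$. We write $|\cdot|$ for the Frobenius norm of a finite matrix, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|\cdot\|_p$ for $L^p$ and $\ell^p$ norms. The Laplace transform of $f$ is $\bar f$. The orthogonal projection onto transforms of causal functions is $\Pi_+$.

The Laguerre functions $q_k(t)=\sqrt2e^{-t}L_{k-1}(2t)$, $k\ge1$, form an orthonormal basis of $L^2[0,\infty)$. Placing their pole at $-1$ only fixes the unit of time. For $f\in L^2[0,\infty)$ let $f_k=\int fq_k$ and $\tilde f(z)=\sum_kf_kz^{k-1}$. Then

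$$\bar f(s)=\frac{1-z}{\sqrt2}\,\tilde f(z),\qquad z=\frac{s-1}{s+1}.\tag{2.1}$$

Under (2.1), $\Pi_+$ becomes the projection onto nonnegative powers of $z$. The classical bound and the three-term recurrence for Laguerre functions give

$$|q_k(t)|\le\sqrt2,\qquad \|tf\|_2^2\le \text{const}\cdot\sum_kk^2|f_k|^2.\tag{2.2}$$

The *order* $\operatorname{ord}f$ is the least $n$ such that $f(t)=Ee^{At}G$ with $A$ an $n\times n$ Hurwitz matrix. The eigenvalues of this $A$ are the *poles*. The order of a sequence is the least $n$ such that $x_k=EF^{k-1}G$ with $F$ an $n\times n$ Schur-stable matrix. Since

$$f_k=\sqrt2E(I-A)^{-1}F^{k-1}G,\qquad F=(A+I)(A-I)^{-1},$$

a kernel and its coefficient sequence have the same order, and a realization of either gives one of the other.

By Kronecker's theorem, the order of a square-summable sequence is the rank of the block Hankel matrix $\mathsf H(x)=(x_{k+l-1})_{k,l\ge1}$. We have [15]

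$$\|\mathsf H(x)\|\le\sup_{|z|=1}\|\tilde x(z)\|,\qquad\|\mathsf H(x)\|_F^2=\sum_kk|x_k|^2.\tag{2.3}$$

Hence every sequence of order $n$ satisfies

$$\sum_kk|x_k|^2\le n\sup_{|z|=1}\|\tilde x(z)\|^2.\tag{2.4}$$

The *resolution error* of $f$ at scale $m\ge1$ is the norm $\Delta_m(f)$ given by

$$\Delta_m(f)^2=\sum_k\min(1,k/m)^2|f_k|^2\le\frac1m\sum_kk|f_k|^2.\tag{2.5}$$

**Lemma 1. Hankel-norm approximation** [17,18]. *If $x$ has finite order, then for every $n\ge0$ there is a real sequence $u$ of order at most $n$ such that $\|\mathsf H(x-u)\|$ equals the $(n+1)$-th singular value of $\mathsf H(x)$. A realization of $u$ is given by explicit state-space formulas.*

## 3 Hawkes Modelling

### 3.1 The Hawkes Intensity

Let $N$ be a stationary $d$-variate Hawkes process with intensity

$$\lambda(t)=c+\int_{-\infty}^{t-}\phi(t-u)\,dN_u.$$

Here $\phi_{ab}\ge0$ is the response of node $a$ to an event of node $b$. Put $\Gamma=\int\phi$.

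**A1. Stability and observation.** Each $c_a$ lies in $[c_-,c_+]$, with $c_->0$. There are weights $v_a>0$ and $\gamma<1$ such that $\sum_av_a\Gamma_{ab}\le\gamma v_b$ for all $b$. The process is observed on $(0,T]$ only.

**A2. Bounded variation.** Each $\phi_{ab}$, extended by zero to $t<0$, has total variation at most $B$.

Every subcritical network satisfies A1 for suitable constants. No condition is placed on the support or the moments of $\phi$.

The estimator will be compared with the set $\mathcal R_n$ of kernels $\phi^\circ$ of order at most $n$, of either sign, such that

$$\|(I-\bar\phi^\circ(s))^{-1}\|\le\kappa,\qquad\|(s+1)\bar\phi^\circ(s)\|\le\kappa\qquad(\operatorname{Re}s\ge0).\tag{3.1}$$

A1 bounds $\bar\phi$ and $(I-\bar\phi)^{-1}$, and A2 bounds $s\bar\phi(s)$. We can therefore fix $\kappa\ge1$ so that (3.1) holds for every HIR satisfying A1 and A2. By (2.1), the second condition in (3.1) says that $\tilde\phi^\circ$ is bounded.

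The constants implicit in $\lesssim$ and in "for large $T$" depend only on $d,c_\pm,v,\gamma,B,\kappa$, unless stated otherwise.

### 3.2 Key Lemmas

Let $\Lambda=(I-\Gamma)^{-1}c$ be the mean rate, $D=\operatorname{diag}\Lambda$ and $W=(I-\bar\phi)^{-1}$. For $u>0$ let $C(u)$ be the covariance density of $dN_{t+u}$ and $dN_t$.

**Lemma 2. Second-order statistics** [1,8]. *Under A1 and A2, on the imaginary axis,*

$$S:=D+\bar C+\bar C^*=WDW^*,\qquad\bar C=\Pi_+[(W-I)DW^*].$$

*Consequently $\|C\|_2\lesssim1$, and $\sigma I\preceq S\preceq\sigma^{-1}I$ for a constant $\sigma>0$.*

The next two lemmas pass from the HIR to the covariance and back. They are proved in Appendix A.

**Lemma 3. From the HIR to the covariance.** *Under A1 and A2:*

*(a) For every $\phi^\circ\in\mathcal R_n$ there is a kernel $C^\circ$ of order at most $n$ with $\|C-C^\circ\|_2\lesssim\|\phi-\phi^\circ\|_2$.*

*(b) $\Delta_m(C)\lesssim\Delta_m(\phi)+1/m$ for all $m\ge1$.*

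**Lemma 4. From the covariance to the HIR.** *Assume A1 and A2. Let $\hat C(t)=Ee^{At}G$ with $A$ Hurwitz, and let $\hat D=\operatorname{diag}\hat\Lambda$. Suppose that $\hat S:=\hat D+\bar{\hat C}+\bar{\hat C}^*\succeq(\sigma/2)I$ on the imaginary axis. Then the Riccati equation*

$$AX+XA^\top+K\hat DK^\top=0,\qquad K=(G-XE^\top)\hat D^{-1},\tag{3.2}$$

*has a unique symmetric solution with $A-KE$ Hurwitz. The kernel $\hat\phi(t)=Ee^{(A-KE)t}K$ satisfies*

$$\|\hat\phi-\phi\|_2\lesssim\|\hat C-C\|_2+|\hat\Lambda-\Lambda|.$$

Equation (3.2) solves the LS normal equations for a complete basis, with the Gram operator and the right-hand side both built from $\hat C$.

## 4 Closed-Form Identification for Hawkes

### 4.1 The Laguerre Statistics

Let $\hat\Lambda=N((0,T])/T$ and $d\hat\nu_t=dN_t-\hat\Lambda\,dt$. With $P=\lceil T\rceil$, define

$$y_k=\frac1T\int_0^T\!\!\int_0^{t-}q_k(t-u)\,d\hat\nu_t\,d\hat\nu_u^\top,\qquad1\le k\le P,$$

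and put $y_k=0$ for $k>P$. These are the entries of the cross-covariance vector of [4], written in the orthonormal basis and with both measures centered. They estimate the Laguerre coefficients $x_k$ of the tapered covariance

$$C^T(u)=(1-u/T)_+\,C(u).$$

### 4.2 The Estimator

Fix a threshold constant $\tau$, and set

$$\varepsilon=\tau\sqrt{\log T/T},\qquad J=\max\{0,\lfloor\log_2(T/\log^7T)\rfloor\},\qquad m=2^J.$$

For $0\le j\le J$ let $m_j=2^j$ and $r_j=e^{-1/m_j}$. Write $\mathsf H_j(y)$ for the Hankel matrix of the damped sequence $(r_j^ky_k)_k$.

1. Let $n_j$ be the number of singular values of $\mathsf H_j(y)$ that exceed $\varepsilon\sqrt{m_j}$.
2. By Lemma 1, compute $u^{(j)}$ of order at most $n_j$ with $\|\mathsf H(u^{(j)})-\mathsf H_j(y)\|\le\varepsilon\sqrt{m_j}$.
3. Put $w_{0,k}=r_0^k$, and $w_{j,k}=r_j^k-r_j^{3k}$ for $j\ge1$. Let $\hat C$ be the kernel with Laguerre coefficients
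$$\hat x_k=\sum_{j=0}^Jw_{j,k}u^{(j)}_k.$$
It has an explicit realization of size at most $2\sum_jn_j$.
4. Solve (3.2) and return $\hat\phi$. If $\hat D$ or $\hat S$ is not positive definite, return $\hat\phi=0$.

All matrices involved have size $O(T\log T)$. The estimator uses neither the order nor the poles of $\phi$.

## 5 Finite-Sample Accuracy

### 5.1 A Concentration Lemma

**Lemma 5. Quadratic statistics.** *Assume A1 and A2. Let $g\in L^1\cap L^\infty$ be a real causal function, let $T$ be large, and let $1\le\ell\le5\log T$. Outside an event of probability $\lesssim e^{-\ell}$, we have $|\hat\Lambda-\Lambda|\lesssim\sqrt{\ell/T}$ and*

$$\Big|\frac1T\int_0^T\!\!\int_0^{t-}g(t-u)\,d\hat\nu_td\hat\nu_u^\top-\int gC^T\Big|\lesssim\|g\|_2\sqrt{\frac\ell T}+(\|g\|_1+\|g\|_\infty)\frac{\log^4T}{T}.$$

The proof is in Appendix B. The lemma shows that the thresholds of Step 1 dominate the noise.

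**Lemma 6. Noise in Hankel norm.** *Assume A1 and A2. There is a constant $\tau_*\ge1$ such that, for $\tau\ge\tau_*$ and large $T$, with probability at least $1-T^{-2}$,*

$$|\hat\Lambda-\Lambda|\lesssim\sqrt{\log T/T},\qquad\|\mathsf H_j(y-x)\|\le\tfrac12\varepsilon\sqrt{m_j}\quad(0\le j\le J).$$

*Proof.* By (2.3), the Hankel norm is at most

$$\sup_{|z|=1}\Big|\sum_{k\le P}r_j^k(y_k-x_k)z^k\Big|+\sum_{k>P}r_j^k|x_k|.$$

The last sum is $\lesssim1/T$, because $P/m_j\ge\log^7T$ and $\|x\|_2\lesssim1$. By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over $\lceil2\pi P\rceil$ equally spaced points.

At each such point, the real and imaginary parts are deviations of the form in Lemma 5, with $g=\sum_{k\le P}a_kq_k$ and $|a_k|\le r_j^k$. Orthonormality and (2.2) give

$$\|g\|_2\lesssim m_j^{1/2},\qquad\|g\|_\infty\lesssim m_j,\qquad\|tg\|_2\lesssim m_j^{3/2}.$$

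Splitting the integral at $t=m_j$ gives $\|g\|_1\le m_j^{1/2}\|g\|_2+m_j^{-1/2}\|tg\|_2\lesssim m_j$. With $\ell=5\log T$, the deviation is therefore

$$\lesssim\sqrt{m_j\log T/T}+m_j\log^4T/T\lesssim\sqrt{m_j\log T/T},$$

since $m_j\le T/\log^7T$. A union bound over the $O(T\log T)$ functions $g$ finishes the proof. $\square$

### 5.2 Multiscale Model Reduction

The next lemma is deterministic, and its constants are absolute.

**Lemma 7. From Hankel norm to $\ell^2$.** *Let $x$ be any square-summable sequence and $y$ any finitely supported sequence with $\|\mathsf H_j(y-x)\|\le\frac12\varepsilon\sqrt{m_j}$ for $0\le j\le J$. Let $\hat x$ be given by Steps 1–3, and put $r=e^{-2/m}$. For any sequence $x^\circ$ of order at most $n$, put*

$$\rho=\|x-x^\circ\|_2^2+n(J+1)\varepsilon^2.$$

*Then:*

*(a) $\sum_jn_j\lesssim\rho/\varepsilon^2$;*

*(b) $\sum_k|\hat x_k-r^kx_k|^2\lesssim\rho$;*

*(c) $\sup_{|z|=1}\|\sum_k(\hat x_k-r^kx_k)z^k\|\lesssim\varepsilon\sqrt m$.*

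*Proof.* We use twice the elementary bound

$$\sup_{k\ge1}\sum_{j\ge0}\frac k{m_j}e^{-2k/m_j}\lesssim1.\tag{5.1}$$

Put $a_j=\|\mathsf H_j(x-x^\circ)\|_F$. By (2.3) and (5.1),

$$\sum_ja_j^2/m_j\lesssim\|x-x^\circ\|_2^2.\tag{5.2}$$

(a) By Weyl's inequality, $\mathsf H_j(x)$ has at least $n_j$ singular values above $\frac12\varepsilon\sqrt{m_j}$. Damping does not increase the order, so $\mathsf H_j(x^\circ)$ has rank at most $n$. Hence

$$n_j\le n+4a_j^2/(\varepsilon^2m_j).\tag{5.3}$$

Sum over $j$ and use (5.2).

(b) Let $e^{(j)}_k=u_k^{(j)}-r_j^kx_k$. Then $\|\mathsf H(e^{(j)})\|\le\frac32\varepsilon\sqrt{m_j}$. Moreover, $\mathsf H(e^{(j)})$ lies within Hilbert–Schmidt distance $a_j$ of $\mathsf H(u^{(j)})-\mathsf H_j(x^\circ)$, which has rank at most $n+n_j$. Bound its first $n+n_j$ singular values by the operator norm, and the others by the Eckart–Young theorem. With (5.3), this gives

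$$\sum_kk|e_k^{(j)}|^2\le\tfrac94(n+n_j)\varepsilon^2m_j+a_j^2\lesssim n\varepsilon^2m_j+a_j^2.\tag{5.4}$$

Since $r_j^4=r_{j-1}^2$, the windows telescope: $\sum_jw_{j,k}r_j^k=r_J^{2k}=r^k$. Thus

$$\hat x_k-r^kx_k=\sum_jw_{j,k}e^{(j)}_k.$$

Also $0\le w_{j,k}\le2(k/m_j)e^{-k/m_j}$. The Cauchy–Schwarz inequality and (5.1) yield

$$|\hat x_k-r^kx_k|^2\le\Big(\sum_j\frac{m_j}kw_{j,k}^2\Big)\Big(\sum_j\frac k{m_j}|e^{(j)}_k|^2\Big)\lesssim\sum_j\frac k{m_j}|e^{(j)}_k|^2.$$

Sum over $k$, and apply (5.4) and (5.2).

(c) For $|\zeta|<1$ let $p(\zeta)$ be the block column $(\zeta^{k-1}I)_{k\ge1}$. Its norm is $(1-|\zeta|^2)^{-1/2}$. Every sequence $e$ with a bounded Hankel matrix satisfies

$$\sum_k(\zeta^k-\zeta'^k)e_k=(\zeta-\zeta')\,p(\zeta)^\top\mathsf H(e)\,p(\zeta').$$

Take $\zeta=r_jz$, with $\zeta'=r_j^3z$ if $j\ge1$ and $\zeta'=0$ if $j=0$. In both cases

$$\Big\|\sum_kw_{j,k}e_k^{(j)}z^k\Big\|\le\|\mathsf H(e^{(j)})\|\le\tfrac32\varepsilon\sqrt{m_j}.$$

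The sum over $j$ is geometric. $\square$

### 5.3 Main Result I: The Oracle Inequality

Define the oracle risk

$$R_T=\inf_{n\ge0}\ \inf_{\phi^\circ\in\mathcal R_n}\Big\{\|\phi-\phi^\circ\|_2^2+(n+1)\frac{\tau^2\log^2T}T\Big\}.$$

**Theorem 1. Oracle inequality.** *Assume A1 and A2. For large $T$ and $\tau_*\le\tau\le\log^2T$, with probability at least $1-T^{-2}$, the Riccati equation in Step 4 is solvable and*

$$\|\hat\phi-\phi\|_2^2\lesssim R_T+\Delta_m(\phi)^2,\qquad\operatorname{ord}\hat\phi\lesssim\frac{TR_T}{\tau^2\log T}.$$

*Proof.* We work on the event of Lemma 6. Choose $n$ and $\phi^\circ\in\mathcal R_n$ attaining $R_T$ within a factor of two. Let $x^\circ$ be the coefficients of the kernel $C^\circ$ of Lemma 3(a).

*The taper.* By (2.4), (2.5) and (3.1),

$$\Delta_T(\phi)\le\|\phi-\phi^\circ\|_2+\Delta_T(\phi^\circ)\lesssim\|\phi-\phi^\circ\|_2+\sqrt{n/T}.$$

Split the Laguerre series of $C$ at $k=T$, and apply (2.2) to the first part. Together with Lemma 3(b), this gives

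$$\|C-C^T\|_2=\|\min(t/T,1)\,C\|_2\lesssim\Delta_T(C)\lesssim\sqrt{R_T}.\tag{5.5}$$

Hence $\|x-x^\circ\|_2^2\lesssim R_T$. Since $J+1\lesssim\log T$, Lemma 7 applies with $\rho\lesssim R_T$.

*The covariance error.* We have $1-r^k\le2\min(1,k/m)$. By Lemma 7(b), (5.5) and Lemma 3(b),

$$\|\hat C-C\|_2\lesssim\sqrt{R_T}+\Delta_m(C)\lesssim\sqrt{R_T}+\Delta_m(\phi),\tag{5.6}$$

where we used $m^{-2}\lesssim R_T$.

*Positivity.* Let $Z(z)=(1-z)\tilde x(z)/\sqrt2$ be the transform of $C^T$. On the unit circle, $D+Z+Z^*$ is the convolution of $S$ with a Fejér kernel in the frequency variable. It is therefore $\succeq\sigma I$. By Poisson's formula, the same holds inside the disc. For $|z|=1$,

$$\bar{\hat C}-Z(rz)=\frac{1-z}{\sqrt2}\sum_k(\hat x_k-r^kx_k)z^{k-1}-\frac{1-r}{\sqrt2}\,\tilde x(rz).$$

By Lemma 7(c), the first term is $\lesssim\varepsilon\sqrt m\le1/\log T$. The second is at most $(1-r)(1-r^2)^{-1/2}\|x\|_2\lesssim m^{-1/2}$. Also $|\hat D-D|\lesssim\sqrt{\log T/T}$. Thus $\hat S\succeq(\sigma/2)I$ for large $T$.

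Lemma 4 and (5.6) now give the error bound. The order bound follows from $\operatorname{ord}\hat\phi\le2\sum_jn_j$ and Lemma 7(a). $\square$

### 5.4 Main Result II: Near-Parametric Rates

**Theorem 2. Rates with unknown poles.** *Assume A1 and A2. Fix $\tau\ge\tau_*$, and let the constants depend on it. For large $T$, the following hold with probability at least $1-T^{-2}$.*

*(a) For every $n\ge1$,*

$$\|\hat\phi-\phi\|_2^2\lesssim\inf_{\phi^\circ\in\mathcal R_n}\|\phi-\phi^\circ\|_2^2+\frac{n\log^7T}T.$$

*In particular, if $\phi$ has order at most $n$, then $\|\hat\phi-\phi\|_2^2\lesssim n\log^7T/T$ and $\operatorname{ord}\hat\phi\lesssim n\log T$, wherever the poles lie.*

*(b) Suppose that $\phi$ has order at most $n$, with $1\le n\le T^{1/4}$, and that each of its poles $p$ satisfies*

$$|\operatorname{Re}p|\ge T^{-1/2}(1+|p|^2).\tag{5.7}$$

*Then $\|\hat\phi-\phi\|_2^2\lesssim n\log^2T/T$.*

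*(c) If every $\phi_{ab}$ is completely monotone, then $\|\hat\phi-\phi\|_2^2\lesssim\log^7T/T$ and $\operatorname{ord}\hat\phi\lesssim\log^3T$.*

The proof is in Appendix B. Condition (5.7) admits all real decay rates between $2T^{-1/2}$ and $T^{1/2}/2$. None of the bounds involves the separation of the poles or a Hankel singular value.

Part (c) covers the power laws $(1+t)^{-1-\alpha}$, suitably scaled, for every $\alpha>0$. Those with $\alpha\le1$ violate the first-moment condition of [4]. The result concerns the $L^2$ loss. The branching ratio of such kernels can be estimated only at a slower polynomial rate [19].

**Remark 1. Unknown constants.** Only $\tau_*$ depends on the constants in A1 and A2. The choice $\tau=\log\log T$ is admissible in Theorem 1 for large $T$, and costs a factor $(\log\log T)^2$.

**Remark 2. Validity of the model.** Both $\bar{\hat\phi}$ and $(I-\bar{\hat\phi})^{-1}$ are stable, but $\hat\phi$ may take negative values. The nonnegative kernels satisfying the inequality in A1 form a closed convex subset of $L^2$. Projecting $\hat\phi$ onto this set gives a valid HIR and does not increase the error, although the finite order is lost.

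**Remark 3. A small prescribed basis cannot achieve these rates.** Let $d=1$, and let $\mathcal V$ be any space of $Q$ kernels, meaning $\dim\mathcal V=Q\ge1$. Put $M=2Q+2$ and $\alpha=\min(\gamma,B)/4$. The HIRs $\alpha e^{-t}(1+M^{-1}\cos kt)$, $1\le k\le M$, have order three and satisfy A1 and A2. The cosines are orthogonal on $[0,2\pi]$. One of them therefore has at least half of its squared norm orthogonal to $e^t\mathcal V+\mathbb R$. The corresponding HIR is at squared distance $\gtrsim Q^{-2}$ from $\mathcal V$. A model that is linear in its parameters thus needs about $\sqrt T$ basis functions, up to logarithms, merely to approximate every HIR of order three to the accuracy of Theorem 2(a).

## 6 Optimality and Exact Recovery

### 6.1 Main Result III: A Lower Bound

**Theorem 3. Minimax lower bound.** *Let $T$ be large and $3\le n\le T^{1/8}$. For every estimator $\phi'$ based on $(0,T]$, there is a process satisfying A1, A2 and (5.7), with an HIR of order at most $n$, for which*

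$$\|\phi'-\phi\|_2^2\gtrsim\frac{n\log T}T$$

*with probability at least $1/2$.*

The proof is in Appendix C. On this class, Theorem 2(b) is optimal in $n$, and optimal in $T$ up to one factor of $\log T$.

### 6.2 Main Result IV: A Fixed HIR of Finite Order

If the HIR is held fixed as $T$ grows, the classical Ho–Kalman construction (see [11]) can be applied to the same statistics, and the logarithms disappear. Let $\hat n=n_0$ be the count of Step 1 at $j=0$, and form

$$Y=(y_{k+l-1})_{k,l\le\hat n},\qquad Y'=(y_{k+l})_{k,l\le\hat n}.$$

Let the columns of $U$ and $V$ be orthonormal bases of the leading $\hat n$-dimensional left and right singular subspaces of $Y$. Put $\Sigma=U^\top YV$ and $F=U^\top Y'V\Sigma^{-1}$. Let $E$ be the first block row of $U$, and $G$ the first block column of $\Sigma V^\top$. Apply Step 4 to the kernel with Laguerre coefficients $EF^{k-1}G$, and call the result $\check\phi$. Set $\check\phi=0$ if any step is undefined, and put $\check c=(I-\int\check\phi)\hat\Lambda$.

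**Theorem 4. Exact order and root-$T$ consistency.** *Fix $\tau\ge\tau_*$ and a process satisfying A1 and A2 whose HIR has order $n\ge1$. As $T\to\infty$, $\Pr[\hat n=n]\to1$ and*

$$\|\check\phi-\phi\|_2+|\check c-c|=O_p(T^{-1/2}).$$

*Every simple pole of $\phi$ is estimated at the same rate.*

The proof is in Appendix C. Once the order is found, only $\hat\Lambda$ and $y_1,\dots,y_{2n}$ are used. For the three-exponential example of [4], six basis functions therefore identify the true HIR, although the LS fit in the same basis remains biased.

## 7 Conclusions and Future Work

For stationary linear Hawkes networks of fixed size with HIRs of bounded variation, the statistics of one prescribed Laguerre basis suffice to compete with every choice of poles, up to logarithmic factors. The estimator is explicit and returns a state-space model, whose order exceeds that of the oracle by at most a logarithmic factor.

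The results are theoretical, and we report no simulations. The exponent 7 comes from a crude truncation of cluster sizes, so the prescribed value of $J$ is conservative at practical record lengths. It remains open whether an explicit estimator can close the logarithmic gap between Theorems 2(b) and 3. Other open problems are to obtain the same guarantee with a nonnegative model of order $O(n)$, and to track the dependence on the network size.

## A Proofs for Section 3

*Proof of Lemma 3.* (a) Let $(A,G,E)$ be a minimal realization of $\phi^\circ$, and let $W^\circ=(I-\bar\phi^\circ)^{-1}$. Then $(A^\circ,G,E)$, with $A^\circ=A+GE$, is a minimal realization of $W^\circ-I$. By (3.1), $A^\circ$ is Hurwitz. Define $\bar C^\circ=\Pi_+[(W^\circ-I)DW^{\circ*}]$. In the time domain,

$$C^\circ(t)=Ee^{A^\circ t}(GD+XE^\top),\qquad X=\int_0^\infty e^{A^\circ u}GDG^\top e^{A^{\circ\top}u}du.$$

So $C^\circ$ has order at most $n$. Furthermore,

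$$\bar C-\bar C^\circ=\Pi_+[(W-W^\circ)DW^*+(W^\circ-I)D(W-W^\circ)^*].$$

Since $W-W^\circ=W(\bar\phi-\bar\phi^\circ)W^\circ$ and both $W$ and $W^\circ$ are bounded, Plancherel's theorem gives the claim.

(b) For a square-integrable function $h$ on the unit circle with Fourier coefficients $h_k$, let $\delta_\theta h(z)=h(e^{\mathrm i\theta}z)-h(z)$. By Parseval's theorem,

$$m\int_{-1/m}^{1/m}\|\delta_\theta h\|_2^2\,d\theta\asymp\sum_{k\in\mathbb Z}\min(1,|k|/m)^2|h_k|^2.$$

For $h=\tilde f$, the square root of the right side differs from $\Delta_m(f)$ by at most $\|f\|_2/m$.

By Lemma 2 and (2.1), $\tilde C=\Pi_+[W\tilde\phi DW^*]$, where $W=(I-(1-z)\tilde\phi/\sqrt2)^{-1}$. Both $W$ and $\tilde\phi$ are bounded, by (3.1). The resolvent identity and the product rule give, pointwise,

$$|\delta_\theta(W\tilde\phi DW^*)|\lesssim|\delta_\theta\tilde\phi|+|\theta|.$$

The projection $\Pi_+$ is a contraction that commutes with $\delta_\theta$. Integrating over $\theta$ proves (b). $\square$

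*Proof of Lemma 4.* Letting the frequency tend to infinity gives $\hat D\succ0$. The spectral factorization theorem [20, Ch. 13] states that, for $A$ Hurwitz and $\hat S$ uniformly positive definite, (3.2) has a unique stabilizing solution, and

$$\hat S=\hat W\hat D\hat W^*,\qquad\hat W=I+E(sI-A)^{-1}K=(I-\bar{\hat\phi})^{-1}.$$

Thus $(I-\bar{\hat\phi})\hat S-\hat D=\hat D(\hat W-I)^*$ is anticausal. By Lemma 2, so is $(I-\bar\phi)S-D$. Subtract the two, and write $h=\bar{\hat\phi}-\bar\phi$ and $g=\bar{\hat C}-\bar C$. This gives

$$\Pi_+[h\hat S]=\Pi_+[(I-\bar\phi)(g+g^*)-\bar\phi(\hat D-D)].$$

Take the $L^2$ inner product with $h$. The left side is at least $(\sigma/2)\|h\|_2^2$. The right side is $\lesssim\|h\|_2(\|g\|_2+|\hat\Lambda-\Lambda|)$. $\square$

## B Proofs for Section 5

We use two inequalities for a Poisson process $\eta$ with a finite atomless intensity $\mu$ on a standard Borel space. Write $\tilde\eta=\eta-\mu$, and let $\ell\ge1$. Each inequality holds outside an event of probability $\lesssim e^{-\ell}$, with absolute constants. The first is Bernstein's inequality,

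$$\Big|\int h\,d\tilde\eta\Big|\lesssim\sqrt\ell\,\|h\|_{L^2(\mu)}+\ell\|h\|_\infty.\tag{B.1}$$

The second is due to Houdré and Reynaud-Bouret [21, Section 4]. For bounded symmetric $f$,

$$\Big|\iint_{\xi\ne\xi'}f\,d\tilde\eta\,d\tilde\eta\Big|\lesssim\sqrt\ell\,\|f\|_{L^2(\mu^2)}+\ell\,\|f\|_{\rm op}+\ell^{3/2}\sup_\xi\|f(\xi,\cdot)\|_{L^2(\mu)}+\ell^2\|f\|_\infty,\tag{B.2}$$

where $\|f\|_{\rm op}$ is the norm on $L^2(\mu)$ of the integral operator with kernel $|f|$. It is stated in [21] for an interval, to which any such measure space is isomorphic.

*Proof of Lemma 5.* By [22], $N$ is the superposition of a Poisson process $\eta$ of clusters, whose intensity we call $\mu$. Roots of type $b$ arrive at rate $c_b$. An event of type $b$ at time $s$ has children of type $a$ at rate $\phi_{ab}(t-s)$. Let $|\xi|$ be the size of a cluster $\xi$.

**[Stage 1] Cluster moments.** For an edge $e$ from a parent of type $b$ to a child of type $a$, put $\Gamma_e=\Gamma_{ab}$. Let $p_b=1+\epsilon_0v_b$. Since $\gamma<1$, we can choose $\epsilon_0>0$, and then $\theta,\vartheta>0$, so that

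$$\theta+\gamma\epsilon_0v_b+\vartheta\sum_ap_a\le\log p_b\quad\text{for all }b.$$

Induction over generations, using the Poisson generating function and A1, shows that a cluster with a root of type $b$ satisfies

$$\mathrm E\Big[e^{\theta|\xi|}\prod_e(1+\vartheta/\Gamma_e)\Big]\le p_b.$$

In particular,

$$\mathrm E\Big[e^{\theta|\xi|}\Big(1+\sum_e1/\Gamma_e\Big)\Big]\lesssim1.\tag{B.3}$$

Integrating over the time of the root gives, for $h\ge0$,

$$\int e^{\theta|\xi|/2}\sum_{t\in\xi}h(t)\,\mu(d\xi)\lesssim\int h.\tag{B.4}$$

Given the typed genealogical tree, the edge lengths are independent, and edge $e$ has density at most $B/\Gamma_e$. The time difference of two distinct points is a signed sum of edge lengths. Its conditional density is therefore at most $B\sum_e1/\Gamma_e$. With (B.3), this gives

$$\int|\xi|^2\sum_{s\ne t\in\xi}\mathbf 1_{0<t\le T}\,h(t-s)\,\mu(d\xi)\lesssim T\int h.\tag{B.5}$$

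**[Stage 2] Truncation.** Discard the clusters larger than $k_T=K_0\log T$. The remaining process $N'$ is stationary, with mean rate $\Lambda'$ and covariance density $C'$. The covariance density of a Poisson cluster process is the intensity of pairs of points within one cluster. By (B.3) and (B.4), for a large constant $K_0$,

$$\Pr[N\ne N'\text{ on }(0,T]]+|\Lambda-\Lambda'|+\|C-C'\|_1\le T^{-5}.$$

From now on, restrict $\eta$ and $\mu$ to the retained clusters that meet $(0,T]$. Then $\mu$ is finite and atomless. Put $d\nu'=dN'-\Lambda'dt$.

**[Stage 3] The quadratic form.** Fix nodes $a,b$, and set $g=0$ on $(-\infty,0]$. Let $f(\xi,\xi')$ be the sum of $g(t-s)$ over the points $t\in\xi$ of type $a$ and $s\in\xi'$ of type $b$ that lie in $(0,T]$. Put $h(\xi)=f(\xi,\xi)$. Then

$$\iint_{(0,T]^2}g(t-s)\,d\nu'_{a,t}\,d\nu'_{b,s}=\iint_{\xi\ne\xi'}f\,d\tilde\eta\,d\tilde\eta+\int h\,d\tilde\eta+\int_0^Tg(u)(T-u)C'_{ab}(u)\,du.$$

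The last term differs from $T\int gC^T_{ab}$ by at most $T^{-4}\|g\|_\infty$.

In the first term, we may replace $f$ by its symmetrization. By the Cauchy–Schwarz inequality, $f^2\le|\xi||\xi'|\sum_{t,s}g(t-s)^2$. Hence (B.4) gives

$$\|f\|_{L^2(\mu^2)}\lesssim\sqrt T\|g\|_2,\qquad\|f(\xi,\cdot)\|_{L^2(\mu)}\lesssim k_T\|g\|_2,\qquad\|f\|_\infty\le k_T^2\|g\|_\infty.$$

It also gives $\int|f(\xi,\xi')|\,|\xi'|\,\mu(d\xi')\lesssim\|g\|_1|\xi|$. Schur's test then yields $\|f\|_{\rm op}\lesssim\|g\|_1$.

For the second term, (B.5) gives $\|h\|_{L^2(\mu)}\lesssim\sqrt T\|g\|_2$, and $\|h\|_\infty\le k_T^2\|g\|_\infty$. By (B.1) and (B.2), the first two terms are together

$$\lesssim\sqrt{T\ell}\,\|g\|_2+(\|g\|_1+\|g\|_\infty)\log^4T.$$

**[Stage 4] Centering.** For a bounded deterministic function $\chi$ on $(0,T]$, (B.1) and (B.4) give

$$\Big|\int\chi\,d\nu'\Big|\lesssim\|\chi\|_\infty\sqrt{T\ell}.$$

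Taking $\chi=1$ bounds $\hat\Lambda-\Lambda'$, and hence $\hat\Lambda-\Lambda$. Replacing $\nu'$ by $\hat\nu$ in Stage 3 adds three terms. Two are products of an entry of $\hat\Lambda-\Lambda'$ and such an integral, with $\|\chi\|_\infty\le\|g\|_1$. The third is at most $T\|g\|_1|\hat\Lambda-\Lambda'|^2$. Each is $\lesssim\ell\|g\|_1$. Dividing by $T$ proves the lemma. $\square$

*Proof of Theorem 2.* We apply Theorem 1, noting that $m\asymp T/\log^7T$.

(a) For $\phi^\circ\in\mathcal R_n$, (2.4), (2.5) and (3.1) give $\Delta_m(\phi)^2\lesssim\|\phi-\phi^\circ\|_2^2+n/m$. This proves the first claim. If $\phi$ has order at most $n$, take $\phi^\circ=\phi$, so that $R_T\lesssim n\log^2T/T$.

(b) We may assume that the order is exactly $n$. Put $\delta=T^{-1/2}$. For the poles $p_i$, the numbers $\zeta_i=(p_i+1)/(p_i-1)$ satisfy $1-|\zeta_i|\ge\delta$, by (5.7).

The function $\tilde\phi$ is a matrix polynomial of degree less than $n$, divided by $\prod_i(1-\zeta_iz)$. It is bounded on the unit circle. The maximum principle outside the disc gives

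$$\|\tilde\phi(z)\|\lesssim\prod_i\frac{|z-\overline{\zeta_i}|}{|1-\zeta_iz|},\qquad|z|\ge1.$$

Take $|z|=R:=1+\delta/(2n)$. Then

$$|z-\overline{\zeta_i}|^2-|1-\zeta_iz|^2=(R^2-1)(1-|\zeta_i|^2),\qquad|1-\zeta_iz|\ge(1-|\zeta_i|)/2.$$

So each squared factor is at most $1+12/n$, and the product is bounded.

Apply (2.4) to the sequence $R^{k-1}\phi_k$, and use $R^{2(k-1)}\ge k\delta/n$. This gives $\sum_kk^2|\phi_k|^2\lesssim n^2/\delta$. Hence

$$\Delta_m(\phi)^2\lesssim n^2/(\delta m^2)\lesssim n/T.$$

(c) By Bernstein's representation, each entry of $\phi$ equals $\int h_\beta\,\pi(d\beta)$, where $h_\beta(t)=\beta e^{-\beta t}$ and $\pi\ge0$. A1 and A2 give $\int(1+\beta)\,d\pi\lesssim1$. A direct computation gives $\sum_kk(h_\beta)_k^2=(1+\beta)^2/8$. By Minkowski's inequality and (2.5), $\Delta_m(\phi)^2\lesssim1/m$.

It remains to bound $R_T$. Since $\|h_\beta\|_2^2=\beta/2$, discarding the rates outside $[1/T,T]$ costs $\lesssim T^{-1/2}$ in $L^2$. Divide the remaining rates into $O(\log T)$ intervals of the form $[\beta_0,2\beta_0)$. Let $L=\lceil\log_2T\rceil$. On each interval, Carathéodory's theorem replaces $\pi$ by a positive measure with at most $L+1$ atoms and the same moments of orders $0,\dots,L$.

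The map $\beta\mapsto h_\beta\in L^2$ is analytic, with norm $\lesssim\sqrt{\beta_0}$, on the disc of radius $\beta_0$ centered at $3\beta_0/2$. Its Taylor remainder of degree $L$ on the interval is therefore $\lesssim\sqrt{\beta_0}\,2^{-L}$. The total replacement error is $\lesssim T^{-1/2}$.

The resulting kernel has order $\lesssim\log^2T$. It satisfies the kernel conditions of A1 and A2, because neither $\int d\pi$ nor $\int\beta\,d\pi$ has increased. Thus $R_T\lesssim\log^4T/T$. $\square$

## C Proofs for Section 6

*Proof of Theorem 3.* It suffices to treat $d=1$, since the other nodes can be taken to be independent Poisson processes. Fix $c=c_-$, and put

$$\alpha=\min(\gamma,B)/4,\qquad n'=\lfloor(n-1)/2\rfloor,\qquad M=\lfloor T^{1/5}\rfloor,\qquad\epsilon=\epsilon_1\sqrt{\log T/T}.$$

For $\mathcal I\subset\{1,\dots,M\}$ with $n'$ elements, let

$$\phi_{\mathcal I}(t)=\alpha e^{-t}\Big(1+\epsilon\sum_{k\in\mathcal I}\cos kt\Big).$$

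Write $\phi_\emptyset(t)=\alpha e^{-t}$. Since $\epsilon n'M\to0$, these kernels are nonnegative and satisfy A1 and A2 for large $T$. They have order at most $n$ and satisfy (5.7). Orthogonality of the cosines on each period gives

$$\|\phi_{\mathcal I}-\phi_{\mathcal I'}\|_2^2\asymp\epsilon^2\,\#(\mathcal I\triangle\mathcal I').$$

By the sparse Varshamov–Gilbert lemma [23, Lemma 4.10], there is a family $\mathcal F$ of such sets with $\log\#\mathcal F\asymp n\log T$ and pairwise symmetric differences of size at least $n'/2$.

Let $\mathrm P_{\mathcal I}$ be the stationary law with HIR $\phi_{\mathcal I}$. We handle the unobserved past as in [19]. Let $\mathrm Q_{\mathcal I}$ agree with $\mathrm P_{\mathcal I}$ up to time $-T$, and use the HIR $\phi_\emptyset$ afterwards. The likelihood formula for point processes bounds the Kullback–Leibler divergence up to time $T$:

$$\mathrm{KL}(\mathrm P_{\mathcal I}\|\mathrm Q_{\mathcal I})\le\frac{2T}c\,\mathrm E_{\mathcal I}\Big(\int_{-\infty}^{0-}(\phi_{\mathcal I}-\phi_\emptyset)(-u)\,dN_u\Big)^2\lesssim\epsilon_1^2\,n\log T.$$

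Indeed, the variance of the integral is $\lesssim\epsilon^2n'$ by Lemma 2, and its mean is $\lesssim\epsilon\sum_k(1+k^2)^{-1}\lesssim\epsilon$.

Under both $\mathrm Q_{\mathcal I}$ and $\mathrm P_\emptyset$, the events after $-T$ consist of clusters with new roots, which can be coupled identically, and descendants of events before $-T$. The latter have mean intensity $\lesssim e^{-(1-\alpha)(t+T)}$. The two laws on $(0,T]$ therefore differ in total variation by $\lesssim e^{-T/2}$. For large $T$, this is less than $1/\#\mathcal F$.

Let $\mathcal A_{\mathcal I}$ be the event that $\|\phi'-\phi_{\mathcal I}\|_2$ is less than half the minimal distance within the family. These events are disjoint. So some $\mathcal I\in\mathcal F$ has $\mathrm P_\emptyset(\mathcal A_{\mathcal I})\le1/\#\mathcal F$, and hence $\mathrm Q_{\mathcal I}(\mathcal A_{\mathcal I})\le2/\#\mathcal F$. The data-processing inequality gives

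$$\mathrm P_{\mathcal I}(\mathcal A_{\mathcal I})\le\frac{\mathrm{KL}(\mathrm P_{\mathcal I}\|\mathrm Q_{\mathcal I})+\log2}{\log(\#\mathcal F/2)}\le\frac12$$

for a small constant $\epsilon_1$ and large $T$. The squared minimal distance is $\gtrsim\epsilon^2n'\asymp n\log T/T$. $\square$

*Proof of Theorem 4.* Here the constants may depend on the fixed process. Lemma 3(a) with $\phi^\circ=\phi$ gives $\operatorname{ord}C\le n$. Lemma 4 with $\hat C=C$ and $\hat\Lambda=\Lambda$ returns $\phi$, so $\operatorname{ord}C\ge n$. Thus $\mathsf H_0((C_k)_k)$ has rank exactly $n$.

Since $C$ decays exponentially, $\|C-C^T\|_2=O(1/T)$. On the event of Lemma 6, for large $T$, the matrix $\mathsf H_0(y)$ is within distance $\varepsilon$ of $\mathsf H_0((C_k)_k)$. As $\varepsilon\to0$, Weyl's inequality gives $\hat n=n$ for large $T$.

Lemma 5, with $\ell$ an arbitrary constant, shows that $\hat\Lambda-\Lambda$ and $y_k-C_k$, $k\le2n$, are $O_p(T^{-1/2})$. At the population values, $Y$ has rank $n$ by the Cayley–Hamilton theorem, and $(F,G,E)$ is a minimal realization of $(C_k)_k$.

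Near these values, the leading singular subspaces are separated from the others, so $U$ and $V$ can be chosen smoothly. The estimated kernel does not depend on this choice. Schur stability of $F$ and positivity of $\hat S$ persist in a neighborhood. The stabilizing solution of (3.2) is smooth there by the implicit function theorem, because the derivative of the equation in $X$ is the Lyapunov operator of the Hurwitz matrix $A-KE$.

Hence $\check\phi$ has a realization that depends smoothly on $(\hat\Lambda,y_1,\dots,y_{2n})$ and is a minimal realization of $\phi$ at the population values. All the claims follow. $\square$
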